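# Lazy Queries Attain the Optimal Query–Regret Trade-off in Zeroth-order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lazy zeroth-order (ZO) method evaluates each loss once and pays for a second evaluation only in some rounds. We determine, up to logarithms, how much regret these second queries can remove. Consider $T\ge d^7$ Lipschitz convex losses in dimension $d$ that change by at most $V_{\rm f}\in[1/d,1]$ per round. With $B\le T$ extra queries, the minimax regret on the unit ball is

$$\tilde\Theta\Big(\min\Big\{V_{\rm f}\,d^{3/2}\sqrt T,\ \ \min\{\sqrt d,\ dV_{\rm f}\}\,\frac{T}{\sqrt B}\Big\}\Big).$$

For bounded losses with no restriction on their variation, we determine the trade-off at every horizon $T\ge d$. We also give a polynomial-time lazy Newton method that adapts to irregular variation. For $B\ge d^2$, it is optimal for every variation profile, down to the two-point rate $\sqrt{dT}$. Finally, we prove that a rule which inspects the first value before requesting the second can need polynomially fewer queries than every rule which does not.

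## 1 Introduction

ZO methods learn from function values alone. In online convex optimization (OCO), two values of each loss give regret of order $\sqrt{dT}$. With one value, the regret at long horizons is larger by a factor of $d$. The LAZO method of Xiao, Ling and Chen [1] aims to keep the smaller regret at nearly the smaller cost. It compares each new value with the previous round's value and queries again only when they differ substantially.

We study the protocol behind this proposal. In round $t$, the learner commits to $x_t\in\mathcal X$, chooses a point $w_t$, and observes $f_t(w_t)$. It may then make extra queries to $f_t$. Its *budget* $B$ caps the total number of extra queries. The regret is

$$\mathcal R_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).\tag{1}$$

The analysis in [1] assumes that the directions in which LAZO reuses a query form a nearly symmetric set. It does not bound the number of queries saved. This leaves the following question.

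> *How many second queries does a given regret require, and in which rounds should they be spent?*

We answer it with matching upper and lower bounds, and without a symmetry assumption.

### 1.1 Related works

The closest results fall into three groups.

**One query per round.** For bounded Lipschitz losses on the ball, Flaxman, Kalai and McMahan [2] obtain expected regret $O(\sqrt d\,T^{3/4})$. Following [6, 7, 9], Bakhtiari et al. [10] obtain $\tilde O(d^{3/2}\sqrt T)$ for bounded adversarial convex losses. Rajaraman and Han [11] prove a lower bound of order $\min\{\sqrt d\,T^{3/4},d^{4/3}\sqrt T\}$ for a fixed noisy loss.

Obozov et al. [12] report a lower bound matching $d^{3/2}\sqrt T$ for adversarial losses at long horizons, due to preprints of mt0-svg and of Peng and Wu. We have not seen those constructions, and ours may overlap with them. We claim no novelty for the endpoint $B=0$.

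**Reuse of old queries.** Residual feedback [13] uses the previous value as a baseline, and LAZO [1] makes this choice adaptive. Two-point bounds in terms of gradient variation appear in [15], and [16] shows that additive offsets obstruct related one-point bounds. We measure variation in function values and allow nonsmooth losses.

**Several queries and query budgets.** Two-point feedback was developed in [3, 4, 5]. Shamir [5] obtains expected regret $O(\sqrt{dT})$ for 1-Lipschitz convex losses on the unit ball. Sampling rounds at random, as in label-efficient prediction [17], turns this into $O(T\sqrt{d/B})$. Budgets of comparison probes are studied in [18].

### 1.2 Our contributions

**C1)** We determine the minimax trade-off between queries and regret (Theorem 4). In particular, for $T\ge d^7$, the number of second queries needed for regret $\tilde O(\sqrt{dT})$ is as follows, up to logarithms.

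| Variation per round | Second queries |
|---|---|
| $V_{\rm f}\lesssim 1/d$ | $0$ |
| $1/d\ll V_{\rm f}\le 1/\sqrt d$ | $dV_{\rm f}^2\,T$ |
| $1/\sqrt d\le V_{\rm f}\le 1$ | $T$ |

**C2)** We give two polynomial-time methods. The first combines a threshold rule with a Newton update and needs no knowledge of the variation (Theorem 1). The second reuses query points and reduces the two-point regret to $\tilde O(dV_{\rm f}\sqrt T+d^3)$ for $V_{\rm f}\le1$ (Theorem 2).

**C3)** We prove a lower bound that allows the budget to be spent adaptively, anywhere in $\mathbb R^d$ (Theorem 3). It shows that the first method is optimal across variation profiles. It also separates lazy rules from rules that schedule their queries before each round (Section 4).

## 2 Lazy Queries for a Zeroth-Order Newton Method

### 2.1 Preliminaries

Throughout, $2\le d\le T$, $0\le B\le T$, and $\mathbb B$ is the Euclidean unit ball. As in [1], queries may lie outside $\mathcal X$.

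**Assumption 1 (Losses).** The functions $f_t:\mathbb R^d\to\mathbb R$ are convex, 1-Lipschitz, and chosen before play.

**Assumption 2 (Domain).** The set $\mathcal X\subseteq\mathbb B$ is nonempty, closed and convex.

**Definition 1 (Variation).** The variation along the queries is $v_t=|f_t(w_{t-1})-f_{t-1}(w_{t-1})|$, with $v_1=0$. A sequence has uniform variation at most $V_{\rm f}$ if $\sup_{x\in\mathbb R^d}|f_t(x)-f_{t-1}(x)|\le V_{\rm f}$ for all $t\ge2$.

The letters $c,C$ denote absolute constants, and tildes hide powers of $\log T$. Set $\Lambda=C_0\log(2T)$ for a sufficiently large absolute constant $C_0$. A quantity is *negligible* if it is at most $(\Lambda T)^Ce^{-c\Lambda}$, and hence at most $T^{-10}$. *With high probability* means with negligible failure probability.

We write $\|y\|_P^2=y^\top Py$, $\Pi$ for projection onto $\mathcal X$, and $[r]_a$ for $r$ clipped to $[-a,a]$. The algorithms work with

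$$F_t=f_t+\operatorname{dist}(\cdot,\mathcal X).$$

This function is convex and 2-Lipschitz, equals $f_t$ on $\mathcal X$, and satisfies $f_t(\Pi y)\le F_t(y)$.

**Newton epochs.** We use a Gaussian Newton update in the manner of [8, 9]. Given a target $\Gamma$, put

$$\rho=d\Lambda^3,\qquad \lambda=\frac1{\Lambda\rho},\qquad \eta=\frac{d^2}{\Lambda\Gamma},\qquad M=\frac{\Gamma}{d^{5/2}}.$$

An epoch starts from $\mu_1=0$ and $P_1=d^2\Lambda^2I$. Step $s$ draws $Z_s\sim N(0,I)$, forms $\mu_s+P_s^{-1/2}Z_s$, and receives two scalars $Y_s,Y_s'\in[-M,M]$. It then sets

$$\begin{aligned}
\hat g_s&=Y_sP_s^{1/2}Z_s,& \hat H_s&=Y'_sP_s^{1/2}(Z_sZ_s^\top-I)P_s^{1/2},\\
P_{s+1}&=P_s+\eta\lambda\hat H_s,& \mu_{s+1}&=\mu_s-\eta P_{s+1}^{-1}\hat g_s.
\end{aligned}\tag{2}$$

Define $\hat Q_{n+1}(y)=\|y\|_{P_1}^2+\eta\lambda\sum_{s\le n}(y-\mu_s)^\top\hat H_s(y-\mu_s)$. The epoch ends after step $n$ if either of the following holds:

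$$\text{(E1)}\quad \hat Q_{n+1}(\mu_{n+1})>\frac{\rho^2}{100},\qquad\qquad \text{(E2)}\quad \sum_{s\le n}\max\{Y_s^2,Y_s'^2\}>\frac{\Gamma^2}{d^3}.$$

As a safeguard, the learner stops updating and plays a fixed point if $P_s\succeq P_1/2$ fails or its query allowance would be exceeded. This will have negligible probability. For $w\sim N(\mu,P^{-1})$ with $P\succeq P_1/2$, Gaussian concentration gives, for every 2-Lipschitz $F$,

$$\mathbb P\big(|F(w)-\mathbb EF(w)|>u/d\big)\le2e^{-u^2\Lambda^2/16}.\tag{3}$$

### 2.2 Observation: The price of an old query

We will show that feedback of typical size $a$ leads to regret about $a\,d^{3/2}\sqrt T$. By (3), subtracting the previous value leaves feedback of size $v_t+1/d$. Subtracting a second value of the current loss leaves size $1/d$. If that second value is requested with probability $q$, importance weighting raises its root mean square to $1/(d\sqrt q)$.

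An old query is therefore preferable when $v_t\lesssim1/(d\sqrt q)$. This comparison ties the threshold to the sampling rate.

### 2.3 Key idea: Two ways to reuse queries

The first rule splits the residual into a clipped part and an excess. The clipped part is always used. Only the excess needs a second query.

> **Algorithm 1: Lazy Newton.** The input is $B\in[d^2,T]$, and the query allowance is $\Lambda^2B$. Start with $G=\sqrt{dT}$.
>
> A *stage* with guess $G$ runs successive epochs with
> $$q=\frac{\sqrt{dB}}G,\qquad \tau=\frac4{d\sqrt q},\qquad \Gamma=\Lambda G,\qquad \varphi(r)=r-[r]_{2\tau}.$$
> Each epoch is preceded by one round that plays $\Pi0$ and queries a draw from $N(0,P_1^{-1})$. Every other round $t$ is one step, with current state $(\mu,P)$:
>
> 1. Independently draw $w_t,w_t'\sim N(\mu,P^{-1})$ and $\epsilon\sim{\rm Bernoulli}(q)$. Play $\Pi\mu$.
> 2. Query $w_t$. Set $r=F_t(w_t)-F_{t-1}(w_{t-1})$ and $Y=[r]_{2\tau}$.
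> 3. If $|r|>\tau$ and $\epsilon=1$, query $w_t'$. Set $r'=F_t(w'_t)-F_{t-1}(w_{t-1})$ and add $q^{-1}[\varphi(r)-\varphi(r')]_{2/d}$ to $Y$.
> 4. Apply (2) with $Z=P^{1/2}(w_t-\mu)$ and $Y'=Y$.
> 5. If the sum of $\min\{r^2,\tau^2\}$ over this stage exceeds $\Lambda G^2/d^3$, start a new stage with guess $2G$.

The second rule evaluates two consecutive losses at the same two points. If the two differences agree, the first predicts which point will be better in the next round. We exploit this by biasing the decision, an idea from path-length bounds for bandits [14]. If they disagree, the disagreement is used as extra curvature.

> **Algorithm 2: Paired Newton.** The inputs are the budget $B\ge1$ and $V_{\rm f}$. Set
> $$q=\frac B{2T},\quad \Gamma=dV_{\rm f}\sqrt{\frac Tq}+\Lambda^7\Big(\frac{d^2}{q^2}+\frac{d^3V_{\rm f}}q\Big),\quad \kappa=\frac{8\Lambda^6d^3}{q\Gamma},\quad \beta=\frac{8\kappa}q.$$
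> If $\Gamma>T$, play a fixed point. Otherwise run successive epochs, with one step for each disjoint pair of rounds $t,t+1$:
>
> 1. Independently draw $w,w'\sim N(\mu,P^{-1})$ and $\epsilon\sim{\rm Bernoulli}(q)$. In both rounds query $w$, and also $w'$ if $\epsilon=1$.
> 2. Write $r=F_t(w)-F_t(w')$ and $r'=F_{t+1}(w)-F_{t+1}(w')$.
> 3. Play $x_t=\Pi\mu$ and $x_{t+1}=\Pi\big(\tfrac12(w+w')-[\epsilon\beta r]_{1/2}(w-w')\big)$.
> 4. Apply (2) with $Z=P^{1/2}(w-\mu)$ and
> $$Y=\Big[\frac\ep{}silon q\,\frac{r+r'}2\Big]_M,\qquad Y'=\Big[\frac{\epsilon}{q}\Big(\frac{r+r'}2+\kappa(r'-r)^2\Big)\Big]_M.$$

In step 4, both quantities carry the factor $\epsilon/q$, so they vanish when $w'$ is not queried. Each method uses $O(d^3)$ arithmetic operations and a constant number of projections per round.

## 3 Theoretical Analysis

We first describe two obstacles and then state the bounds. All proofs are in the supplementary material.

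### 3.1 Challenge: Selective queries and distant comparators

The first obstacle, identified in [1], is that the decision to query depends on the random direction. Algorithm 1 handles this through the margin between its trigger $\tau$ and its clipping level $2\tau$. When no query is triggered, the omitted correction would have been zero with high probability.

Call $Y$ a *proxy* for $F$ if, conditionally on the past,

$$\big|\mathbb E[(Y-F(\mu+P^{-1/2}Z))\,h(Z)]\big|$$

is negligible for every $h$ with $\mathbb Eh(Z)=0$ and $\mathbb Eh(Z)^2\le2$.

**Lemma 1 (Lazy feedback).** *In Algorithm 1, if $G\le2T$, then $|Y|\le M$ and $Y$ is a proxy for $F_t$.*

The second obstacle is that a quadratic model is valid only near its center, while the best decision in hindsight may be far away. We compare instead with a tangent plane of the model at a nearby point $z$. For a state $(\mu,P)$, a vector $g$ and a matrix $H\succeq0$, define

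$$\mathcal M(x,z)=\langle g+\lambda H(z-\mu),\mu-x\rangle+\frac\lambda8\|z-\mu\|_H^2+4\operatorname{tr}(HP^{-1}).$$

**Lemma 2 (Global comparison).** *Let $F,F'$ be convex and 2-Lipschitz. Put $S=(F+F')/2$ and $\Delta=F'-F$. Suppose that $\sup|\Delta|\le\sigma$, $\kappa\ge0$ and $\kappa\sigma\le1/16$. For $w\sim N(\mu,P^{-1})$, let*

$$U=S+\kappa\,(\Delta-\mathbb E\Delta(w))^2,\qquad g=\mathbb E\nabla S(w),\qquad H=\mathbb E\nabla^2U(w),$$

*where the derivatives are those of the Gaussian averages. Then $U$ is convex and 2-Lipschitz, and*

$$2\kappa\operatorname{Var}\Delta(w)\le\operatorname{tr}(HP^{-1}).\tag{4}$$

*Moreover, whenever $\|z-\mu\|_P\le\rho$ and $\|x-\mu\|\le\Lambda^2$,*

$$\mathbb ES(w)-S(x)\le\mathcal M(x,z)+16\lambda\kappa\sigma^2+T^{-10}.\tag{5}$$

There is no restriction on $\|x-\mu\|_P$. The next lemma supplies a single point $z$ that serves a whole epoch. We write $\mathbb E_s$ for expectation given the past before step $s$.

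**Lemma 3 (One epoch).** *Let $1\le\Gamma\le2\Lambda T$, and consider an epoch of at most $T$ steps. Suppose that $Y_s,Y_s'$ are proxies for predictable 2-Lipschitz functions $S_s,U_s$, with $U_s$ convex. Define $\mathcal M_s$ using the Gaussian averages $g_s=\mathbb E_s\nabla S_s$ and $H_s=\mathbb E_s\nabla^2U_s$. With high probability, the following hold at every step $n$.*

*(a) $P_{n+1}\succeq P_1/2$ and $\|\mu_{n+1}\|\le\Lambda^2/2$. The means of any 2-Lipschitz function under the Gaussians of steps $n$ and $n+1$ differ by at most $1/d$.*

*(b) $\sum_{s\le n}\operatorname{tr}(H_sP_s^{-1})\le\Lambda^6\Gamma$.*

*(c) There is a point $z$ with $\max_{s\le n}\|z-\mu_s\|_{P_s}\le\rho$ such that $\sum_{s\le n}\mathcal M_s(x,z)\le8\Lambda^6\Gamma$ for all $x\in\mathbb B$. If (E1) holds, the sum is at most $-8\Lambda^6\Gamma$.*

Thus a restart under (E1) follows a period of negative regret. This principle also appears in [6, 7, 9].

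### 3.2 Results on achievable regret

Write $v_{(1)}\ge\dots\ge v_{(T)}$ for the sorted variations, and define

$$\Psi_B(v)=\max_{1\le n\le T}\min\Big\{v_{(n)}d^{3/2}\sqrt n,\ \ n\sqrt{d/B}\Big\}.$$

The two terms are the costs of handling $n$ rounds of variation $v_{(n)}$ with old queries and with second queries.

**Theorem 1 (Lazy Newton).** *Under Assumptions 1–2, let $d^2\le B\le T$. Algorithm 1 makes at most $\Lambda^2B$ second queries. With high probability,*

$$\mathcal R_T\le C\Lambda^7\big(\sqrt{dT}+\Psi_B(v)\big).$$

*Suppose instead that a uniform variation bound $V_{\rm f}\in[1/d,\sqrt T/d^2]$ is known. Take $B=T/(dV_{\rm f})^2$ and start from $G=V_{\rm f}d^{3/2}\sqrt T$. With high probability, no second query is made and $\mathcal R_T\le C\Lambda^7V_{\rm f}d^{3/2}\sqrt T$.*

**Theorem 2 (Paired Newton).** *Under Assumptions 1–2, suppose that the uniform variation is at most $V_{\rm f}$. Algorithm 2 makes at most $B$ second queries, and*

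$$\mathbb E\mathcal R_T=\tilde O\Big(\frac{dV_{\rm f}T}{\sqrt B}+\frac{d^2T^2}{B^2}+\frac{d^3V_{\rm f}T}B\Big).$$

In both theorems, the uniform variation needs to be bounded only on $\Lambda^2\mathbb B$. To see this, replace $f_t$ by $x\mapsto\min_{\|y\|\le\Lambda^2}\{f_t(y)+\|x-y\|\}$. By Lemma 3(a), this changes no observed value, with high probability.

### 3.3 Results on unavoidable regret

**Theorem 3 (Lower bound).** *Let $\mathcal X=\mathbb B$, $d\le N\le T$ and $\sigma\ge1/d$. Set*

$$\alpha=\min\Big\{1,\ \frac{\sqrt{d\sigma}}{N^{1/4}},\ \frac{\sigma d^{3/2}}{\sqrt N},\ \sqrt{\frac d{B+1}}\Big\}.$$

*There is a distribution over sequences satisfying Assumption 1 under which every learner with budget $B$ has*

$$\mathbb E\mathcal R_T\ge cN\alpha/\Lambda^2.$$

*The losses satisfy $|f_t|\le\sigma+2$ on $\mathbb B$ and vanish after round $N$. If $\alpha\le d^{-1/2}$, then also:*

*(i) $\sup_x|f_t(x)-f_{t-1}(x)|\le\sigma+3/\sqrt d$ for $2\le t\le N$;*

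*(ii) with high probability, $v_t\le\sigma+2/d$ in all but $d-1$ of the first $N$ rounds.*

Together, these bounds determine the trade-off.

**Theorem 4 (Optimal query–regret trade-off).** *Under Assumption 1, let $\mathcal X=\mathbb B$ and $0\le B\le T$, with $1/0=\infty$.*

*(a) For losses with $|f_t|\le1$ on $\mathbb B$, the minimax expected regret is*

$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt d\,T^{3/4},\ d^{3/2}\sqrt T,\ T\sqrt{d/B}\Big\}\Big).$$

*(b) If $T\ge d^7$ and $1/d\le V_{\rm f}\le1$, the minimax expected regret for uniform variation at most $V_{\rm f}$ is*

$$\tilde\Theta\Big(\min\Big\{V_{\rm f}d^{3/2}\sqrt T,\ \min\{\sqrt d,dV_{\rm f}\}\,T/\sqrt B\Big\}\Big).$$

*The upper bounds use at most two queries per round. The lower bounds allow any allocation of the budget.*

Setting the rate in (b) equal to $\sqrt{dT}$ gives the table in Section 1.2. Part (a) shows that, without control of the variation, retaining the two-point regret in high dimension requires $\tilde\Omega(T)$ extra queries.

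## 4 Extension to Irregular Variation

When the variation is uneven, it matters where the second queries are placed. Algorithm 1 places them optimally without knowing the profile.

**Corollary 1 (Every profile).** *Let $\mathcal X=\mathbb B$ and $d^2\le B\le T$. Let $\bar v_1\ge\dots\ge\bar v_T\ge0$ satisfy $\Psi_B(\bar v)\ge4\sqrt{dT}$. Let $\mathcal E$ be the event that $v_t\le\bar v_t$ in all but $d$ rounds. There is a distribution of losses under which, for every learner with budget $B$, the event $\mathcal E$ has high probability and $\mathbb E\mathcal R_T=\tilde\Omega(\Psi_B(\bar v))$. Conversely, on $\mathcal E$ the bound in Theorem 1 is $\tilde O(\Psi_B(\bar v))$.*

Call a learner *scheduled* if it chooses the number of queries in each round before seeing any value of that round's loss. The choice may depend on all earlier rounds.

**Corollary 2 (Advantage of laziness).** *Let $\mathcal X=\mathbb B$ and $\max\{d^4,d\sqrt T\}\le N\le T$. Consider losses bounded by one on $\mathbb B$ that satisfy $\sup|f_t-f_{t-1}|\le1/d$ in all but $N$ rounds.*

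*(a) Algorithm 1 attains regret $\tilde O(\sqrt{dT})$ with $\tilde O(N^2/T)$ second queries.*

*(b) Every learner with budget $B$ has worst-case expected regret $\tilde\Omega(\min\{d^{3/2}\sqrt N,\ N\sqrt{d/(B+1)}\})$.*

*(c) For scheduled learners, (b) holds with $BN/T$ in place of $B$.*

For example, take $T=d^6$ and $N=d^5$. The two-point regret then costs $\tilde\Theta(d^4)$ lazy queries but $\tilde\Omega(d^5)$ scheduled queries. The standard two-point method uses $d^6$ second queries.

## 5 Conclusions

We determined the value of a budget of second queries in nonsmooth OCO. We also proved that deciding on a query after seeing the first value gives a polynomial advantage under intermittent change.

Some ranges remain open. Theorem 4(b) requires $T\ge d^7$ and $V_{\rm f}\ge1/d$, and Corollary 1 requires $B\ge d^2$. Our logarithmic factors are large, and we have not tested the methods numerically.

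---

# Supplementary Material

## A Proofs of the results on achievable regret

### A.1 Proof of Lemma 1

Since $q\le1$ and $B\ge d^2$,

$$|Y|\le2\tau+\frac2{dq}\le\frac{10}{dq}\le\frac{10G}{d^{5/2}}\le M.$$

Define $Y^\circ=[r]_{2\tau}+\epsilon q^{-1}(\varphi(r)-\varphi(r'))$, whether or not $w_t'$ is queried. Both $r'$ and $\epsilon$ are independent of $Z$, and $[r]_{2\tau}+\varphi(r)=r$. Hence $\mathbb E[Y^\circ h(Z)]=\mathbb E[F_t(w_t)h(Z)]$ for every centered $h$.

Suppose that $|r-r'|\le2/d$. If $|r|>\tau$, then $Y=Y^\circ$ because $\varphi$ is 1-Lipschitz. Otherwise $|r'|\le2\tau$, so $\varphi(r)=\varphi(r')=0$ and again $Y=Y^\circ$. Thus

$$|Y-Y^\circ|\le q^{-1}|r-r'|\,\mathbf 1\{|r-r'|>2/d\}.$$

By (3) and $q^{-1}\le2T$, the right side has negligible second moment. Cauchy–Schwarz completes the proof. ∎

### A.2 Proof of Lemma 2

By mollifying $F$ and $F'$ with the same kernel and passing to the limit, we may assume they are smooth. Put $a_\pm=\frac12\pm2\kappa(\Delta-\mathbb E\Delta(w))\in[\frac14,\frac34]$. Then

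$$\begin{aligned}
\nabla U&=a_-\nabla F+a_+\nabla F',\\
\nabla^2U&=a_-\nabla^2F+a_+\nabla^2F'+2\kappa\nabla\Delta\nabla\Delta^\top
\succeq\tfrac12\nabla^2S+2\kappa\nabla\Delta\nabla\Delta^\top.
\end{aligned}\tag{6}$$

So $U$ is convex and 2-Lipschitz. The Gaussian Poincaré inequality gives (4).

For (5), change coordinates so that $\mu=0$ and $w=Z$ is standard Gaussian. Set $e=\lambda z$, so $\|e\|\le1/\Lambda$. For a convex function $\phi$, define

$$D_\phi=\phi(0)-\phi(Z)+\langle\nabla\phi(Z),Z\rangle\ge0.$$

Convexity gives

$$\phi(x)-\phi(0)-\langle\nabla\phi(Z),x\rangle\ge-D_\phi.\tag{7}$$

Multiply (7) for $F$ and $F'$ by $\frac12+a_-(Z)\langle e,Z\rangle$ and $\frac12+a_+(Z)\langle e,Z\rangle$, respectively. These weights lie in $[0,1]$ unless $|\langle e,Z\rangle|>1/2$, which has probability at most $2e^{-\Lambda^2/8}$. That event contributes negligibly, because the left side of (7) is at most $4\Lambda^2$ in absolute value.

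Let $b=\langle z,\mathbb E\nabla\Delta(Z)\rangle$. By Gaussian integration by parts, the weights have means $\frac12\mp2\lambda\kappa b$, and $\mathbb E[\langle e,Z\rangle\nabla U(Z)]=He$. Adding the two inequalities and taking expectations gives

$$S(x)-S(0)+2\lambda\kappa b\,(\Delta(x)-\Delta(0))-\langle g+He,x\rangle\ge-2\mathbb ED_S-T^{-10}.$$

Integration by parts and (6) also give

$$\mathbb ED_S+(\mathbb ES(Z)-S(0))=\operatorname{tr}\mathbb E\nabla^2S(Z)\le2\operatorname{tr}H.$$

Both terms on the left are nonnegative. Therefore

$$\mathbb ES(Z)-S(x)\le-\langle g+He,x\rangle+4\operatorname{tr}H+4\lambda\kappa\sigma|b|+T^{-10}.$$

Finally, $4\sigma|b|\le b^2/4+16\sigma^2$, and $2\kappa b^2\le\|z\|_H^2$ by (6). This proves (5). ∎

### A.3 Proof of Lemma 3

Write $\|\cdot\|_s=\|\cdot\|_{P_s}$ and $K=\rho^2/\Lambda$. Note that $K=d\Lambda^2\rho$ and $K/\eta=\Lambda^6\Gamma$. Define

$$\ell_s(y)=\langle g_s,y-\mu_s\rangle+\tfrac\lambda2\|y-\mu_s\|_{H_s}^2,\qquad
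\Phi_n(y)=\tfrac12\|y\|_{P_1}^2+\eta\sum_{s<n}\ell_s(y),$$

$$\bar P_n=P_1+\eta\lambda\sum_{s<n}H_s,\qquad
Q_n(y)=\|y\|_{P_1}^2+\eta\lambda\sum_{s<n}\|y-\mu_s\|_{H_s}^2.$$

Both $\bar P_n$ and $Q_n$ are nondecreasing in $n$. Let $\hat\Phi_n$ be $\Phi_n$ with $\hat g_s,\hat H_s$ in place of $g_s,H_s$. By (2), it has Hessian $P_n$ and stationary point $\mu_n$.

We will maintain

$$\tfrac12\bar P_n\preceq P_n\preceq2\bar P_n,\qquad \max_{s\le n}\|\mu_n-\mu_s\|_s\le\rho/2.\tag{8}$$

For the analysis, stop the epoch when (8) first fails. With high probability, every $\|Z_s\|^2\le d\Lambda$.

**Polynomial bounds.** Before stopping, $\|\mu_s\|\le\Lambda^2/2$. Integration by parts and the Lipschitz bound give $u^\top H_su\le2\|u\|\|u\|_s$. Hence $\|H_s\|\le3\|\bar P_s\|^{1/2}$ and

$$\|\bar P_{s+1}\|^{1/2}\le d\Lambda+2\eta\lambda s.\tag{9}$$

Thus all coefficients used below are polynomially bounded in $\Lambda T$.

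**Concentration.** Let $\chi_s=\max\{Y_s^2,Y_s'^2\}\le M^2$. By (E2), $\sum_s\chi_s\le2\Gamma^2/d^3$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp(\sum_s(\frac12\mathbb E_s\chi_s-\chi_s)/M^2)$ is a supermartingale. Ville's inequality therefore gives, with high probability,

$$\sum_s\mathbb E_s\chi_s\le3\Lambda\Gamma^2/d^3.$$

Let $e_s$ be predictable with $\|e_s\|\le1$. Let $h_s$ be $\langle e_s,Z_s\rangle$ or $\langle e_s,Z_s\rangle^2-\|e_s\|^2$, and let $X_s$ be $\pm\eta Y_sh_s$ or $\pm\eta Y_s'h_s$. Since $\eta M\le1/\Lambda$, we have $|X_s|\le|h_s|/\Lambda$. Use $e^u\le1+u+u^2e^{|u|}$ and split at $|h_s|=\Lambda$:

$$\mathbb E_se^{X_s}\le1+\mathbb E_sX_s+3\eta^2\Lambda^2\mathbb E_s\chi_s+\mathbb E_s\big[h_s^2e^{|h_s|/\Lambda}\mathbf 1\{|h_s|>\Lambda\}\big].$$

The last term is negligible. By Ville's inequality, except with probability $e^{-2d\Lambda}$, every $n$ satisfies

$$\sum_{s\le n}(X_s-\mathbb E_sX_s)\le2d\Lambda+1+3\eta^2\Lambda^2\sum_{s\le n}\mathbb E_s\chi_s.$$

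On the preceding variance event, the right side is at most $12d\Lambda$.

For $y\in\mathbb R^d$ and $\iota\in\{0,1\}$, write $y_s=y-\iota\mu_s$. Apply the last bound with

$$e_s=\frac{P_s^{1/2}y_s}{2\rho}\mathbf 1\{\|y_s\|_s\le2\rho\}.$$

Take a union bound over a net of $\Lambda^2\mathbb B$ with mesh $(\Lambda T)^{-C}$ and at most $e^{d\Lambda}$ points. The proxy assumption controls the conditional means, and the polynomial bounds control rounding. With high probability, for all $n,y,\iota$ with $\max_{s\le n}\|y_s\|_s\le\rho$,

$$\eta\Big|\sum_{s\le n}\langle\hat g_s-g_s,y_s\rangle\Big|\le K,\qquad
\eta\lambda\Big|\sum_{s\le n}y_s^\top(\hat H_s-H_s)y_s\Big|\le K.\tag{10}$$

The condition at $s=1$ ensures that $y\in\Lambda^2\mathbb B$. We now work on these events.

**Proof of (8) and part (a).** Suppose that (8) holds through step $n$ and that the epoch did not end earlier. Taking $\iota=0$ in (10) and rescaling gives

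$$|u^\top(P_{n+1}-\bar P_{n+1})u|\le\Lambda^{-1}\max_{s\le n}\|u\|_s^2\le2\Lambda^{-1}\|u\|_{\bar P_{n+1}}^2.$$

This proves the first half of (8) at $n+1$.

Next, $P_{n+1}=P_n^{1/2}(I+E)P_n^{1/2}$ with $\|E\|_{\rm F}\le2\eta\lambda Md\Lambda\le1/2$. Hence

$$\|\mu_{n+1}-\mu_n\|_n\le2\eta M\sqrt{d\Lambda}\le1.$$

Because (E1) has not yet occurred, (10) gives $Q_s(\mu_s)\le\rho^2/50$ for all $s\le n$. By monotonicity, $Q_s(\mu_n)\le\rho^2/50$ as well. The function $\sqrt{Q_s}$ is the Euclidean norm of an affine map whose linear part induces $\|\cdot\|_{\bar P_s}$. Therefore

$$\|\mu_n-\mu_s\|_s\le\sqrt2\Big(\sqrt{Q_s(\mu_n)}+\sqrt{Q_s(\mu_s)}\Big)\le2\rho/5.$$

Since $P_s\preceq4P_n$, we obtain $\|\mu_{n+1}-\mu_s\|_s\le2\rho/5+2\le\rho/2$. This completes the induction.

The first two claims of (a) follow from (8). For the third, couple the Gaussians as $\mu_n+P_n^{-1/2}Z$ and $\mu_{n+1}+P_n^{-1/2}(I+E)^{-1/2}Z$ with a fresh $Z$. Their expected distance is at most $3/(d\Lambda)$.

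**Proof of part (b).** The proxy assumption and $|Y_s'|\le M$ imply $\eta\lambda H_s\preceq P_s/2\preceq\bar P_s$. Using $u\le2\log(1+u)$ on $[0,1]$, and then (9),

$$\eta\lambda\sum_{s\le n}\operatorname{tr}(H_sP_s^{-1})\le4\log\det(\bar P_{n+1}P_1^{-1})\le d\Lambda.$$

Since $d\Lambda/\lambda=K$, this proves (b).

**Proof of part (c).** Drop the index $n+1$ from $\Phi,\hat\Phi,Q,\bar P$ and $\mu$. Let $z$ minimize $\Phi$.

Every $y$ with $\|y-\mu\|_{\bar P}\le5\sqrt K$ satisfies $\max_{s\le n}\|y-\mu_s\|_s\le\rho$. Thus $|\hat\Phi-\Phi|\le2K$ on this ellipsoid. On its boundary, $\hat\Phi(y)-\hat\Phi(\mu)\ge25K/4$, so $\Phi(y)>\Phi(\mu)$. By convexity, $z$ lies in the ellipsoid.

Minimizing the estimated quadratics successively gives

$$\min\hat\Phi=-\frac{\eta^2}2\sum_{s\le n}\hat g_s^\top P_{s+1}^{-1}\hat g_s\ge-\eta^2d\Lambda\sum_{s\le n}Y_s^2\ge-K.$$

Hence $\Phi(z)\ge-3K$. The optimality condition $\eta\sum_s\nabla\ell_s(z)=-P_1z$ yields

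$$\eta\sum_{s\le n}\langle\nabla\ell_s(z),\mu_s-x\rangle=z^\top P_1x-\Phi(z)-\tfrac12Q(z).$$

For $x\in\mathbb B$, we have $z^\top P_1x\le Q(z)/4+d^2\Lambda^2\le Q(z)/4+K$. Adding the other terms of $\mathcal M_s$ and using (b),

$$\eta\sum_{s\le n}\mathcal M_s(x,z)\le8K-Q(z)/8.$$

This proves the first bound in (c). If (E1) holds, then

$$\sqrt{Q(z)}\ge\sqrt{\rho^2/100-K}-5\sqrt K\ge\rho/20.$$

So $Q(z)/8\ge\Lambda K/3200\ge16K$, which proves the second. ∎

### A.4 Proof of Theorem 1

A stage with $G\ge T$ cannot end, because $T\tau^2\le\Lambda G^2/d^3$. Hence $G\le2T$ throughout, and there are at most $\Lambda$ stages. By Lemma 1, Lemma 3 applies with $S_s=U_s=F_t$. We take union bounds over all rounds, epochs and stages.

**Queries.** A stage has at most $1+\Lambda G^2/(d^3\tau^2)$ rounds with $|r|>\tau$. Multiplying this count by $q$ gives at most $1+\Lambda B/16$. The coins at these rounds are independent, so with high probability the stage makes at most $\Lambda B$ second queries. On that event,

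$$\sum Y^2\le8\sum\min\{r^2,\tau^2\}+\frac{8\Lambda B}{d^2q^2}\le\frac{C\Lambda G^2}{d^3}\le\frac{\Gamma^2}{d^3}.$$

Thus (E2) never occurs.

**Regret in a stage.** By Jensen's inequality, $f_t(\Pi\mu)\le F_t(\mu)\le\mathbb E_sF_t(w_t)$. Apply Lemma 2 with $F=F'=F_t$ and $\kappa=0$, followed by Lemma 3(c). The preliminary round of an epoch costs at most 2. Every epoch ending by (E1) therefore has negative regret against every $x\in\mathcal X$. The whole stage costs at most $C\Lambda^7G$.

**The final guess.** Write

$$r=[F_t(w_t)-F_t(w_{t-1})]+[F_t(w_{t-1})-F_{t-1}(w_{t-1})].$$

By (3) and Lemma 3(a), $|r|\le v_t+3/d$ at every step, with high probability.

Suppose that $G\ge\Psi_B(v)$, and put $N=G\sqrt{B/d}$. Then $N\tau^2=16G^2/d^3$. For $n>N$, we have $n\sqrt{d/B}>\Psi_B(v)$, so $v_{(n)}^2\le G^2/(d^3n)$. Since $G^2\ge dT$,

$$\sum\min\{r^2,\tau^2\}\le2N\tau^2+\frac{2G^2(1+\log T)}{d^3}+\frac{18T}{d^2}\le\frac{\Lambda G^2}{d^3}.$$

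Such a stage does not end. The final guess is thus at most $2\max\{\sqrt{dT},\Psi_B(v)\}$, and summing over stages proves the first claim.

For the second claim, the parameters give $\tau=4V_{\rm f}\ge v_t+3/d$ and $G\ge\Psi_B(v)$. No query is triggered, and there is only one stage. ∎

### A.5 Proof of Theorem 2

Regret is at most $2T$, so assume $\Gamma\le T$. An unpaired last round costs at most 2. The parameters satisfy

$$B\ge\Lambda,\qquad \kappa V_{\rm f}\le\frac1{16},\qquad \beta\le\frac d4,\qquad M\ge\frac3{dq}.$$

The number of second queries is twice a binomial variable and has mean at most $B/2$. Thus the budget is respected with high probability.

Apply Lemma 2 with $F=F_t$, $F'=F_{t+1}$ and $\sigma=V_{\rm f}$. Since $r'-r=\Delta(w)-\Delta(w')$,

$$\kappa(r'-r)^2\le|r'-r|/8,\qquad
\mathbb E_s[(r'-r)^2\mid w]=(\Delta(w)-\mathbb E_s\Delta(w))^2+\operatorname{Var}_s\Delta(w).$$

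Before clipping, the conditional means of $Y,Y'$ given $w$ are therefore $S(w),U(w)$, up to additive constants. By (3), $|r|,|r'|\le2/d$ with high probability, and then no clipping occurs. As in Lemma 1, $Y,Y'$ are proxies for $S,U$. Hence Lemma 3 applies.

**Disagreement within an epoch.** For predictable sampling of variables $X_s\in[0,1]$, the process $\exp(\sum_s(X_s-2\mathbb E_sX_s))$ is a supermartingale. Apply this to $X_s=\epsilon\min\{1,d^2(r'-r)^2/16\}$. By (4) and Lemma 3(b), with high probability,

$$\sum\epsilon(r'-r)^2\le\frac{2q}\kappa\sum\operatorname{tr}(H_sP_s^{-1})+\frac{16\Lambda}{d^2}\le\frac W2,\qquad W=\frac{q^2\Gamma^2}{d^3}.$$

Since $rr'\ge-(r'-r)^2/4$, every epoch satisfies $\sum\epsilon rr'\ge-W/8$. Also,

$$q^2\max\{Y^2,Y'^2\}\le\epsilon\big(2rr'+(r'-r)^2\big).$$

An epoch ending by (E2) therefore satisfies $\sum\epsilon rr'\ge W/4$. Note that $\beta W=64\Lambda^6\Gamma$.

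**Regret.** By convexity, the loss of a pair is at most

$$F_t(\mu)+\tfrac12\big(F_{t+1}(w)+F_{t+1}(w')\big)-\beta\epsilon rr'\le2\mathbb E_sS(w)-\beta\epsilon rr'+\zeta_s.$$

Here $\zeta_s=\frac12(F_{t+1}(w)+F_{t+1}(w'))-\mathbb E_sF_{t+1}(w)$ is a martingale difference of bounded variance. By Lemma 3(c), the total of $2\mathcal M_s(x,z)-\beta\epsilon rr'$ over an epoch is at most:

- $(-16+8)\Lambda^6\Gamma$ if the epoch ends by (E1);
- $(16-16)\Lambda^6\Gamma$ if it ends by (E2);
- $24\Lambda^6\Gamma$ for the final epoch.

The failure event and the variables $\zeta_s$ contribute $O(1)$ in expectation, by Cauchy–Schwarz. Summing (5) gives

$$\mathbb E\mathcal R_T\le24\Lambda^6\Gamma+16\lambda\kappa V_{\rm f}^2T+O(1).$$

Finally, $\lambda\kappa V_{\rm f}^2T=8\Lambda^2d^2V_{\rm f}^2T/(q\Gamma)\le8\Lambda^2\Gamma$. ∎

## B Proofs of the results on unavoidable regret

### B.1 Proof of Theorem 3

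The construction uses successive hidden directions, as in [19], and a convex wall that masks distant queries, as in [20]. Masking and Fisher information are also central to [11].

**The losses.** Set

$$k=\min\{d,\lfloor\alpha^{-2}\rfloor\},\quad \theta=k^{-1/2},\quad a=\frac{\alpha}{128\Lambda\theta}\le1,\quad \gamma^2=\frac1{16d\Lambda},\quad \sigma_0^2=\frac{\sigma^2}{4\Lambda}.$$

Divide the first $N$ rounds into $k$ consecutive blocks of lengths $n_j\le2N/k$. Independently draw $u_j,\xi_t\sim N(0,\gamma^2I)$ and $b_t\sim N(0,\sigma_0^2)$. Define

$$c_j=\theta\sum_{i<j}u_i,\qquad x^*=c_{k+1},\qquad p_j=x^*-c_j,$$

$$\omega_j(y)=\min_{0\le\nu\le1}\{\|y-\nu p_j\|+\theta\nu\}.$$

The function $\omega_j$ is convex and 1-Lipschitz. In block $j$, put $h_t=\xi_t-au_j$ and

$$f_t(c_j+y)=b_t+\max\{\omega_j(y)-2\theta,\ \langle h_t,y\rangle\}.$$

We have $p_j=\theta u_j+(x^*-c_{j+1})$. The last vector is centered Gaussian with covariance at most $\gamma^2I$, and is independent of $h_t$. Since $\theta\ge d^{-1/2}$, with high probability

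$$\|u_j\|,\|\xi_t\|,\|c_j\|,\|x^*\|\le\tfrac14,\qquad |b_t|\le\tfrac\sigma2,\qquad |\langle h_t,p_j\rangle|\le\tfrac\theta4\tag{11}$$

for every block $j$ and every round $t$ in it. If (11) fails, replace all losses by zero.

Under (11), the losses satisfy Assumption 1, and $|f_t|\le\sigma+2$ on $\mathbb B$. Also $|\langle h_t,y\rangle|\le\omega_j(y)/2$ for every $y$. Thus

$$0\le f_t(c_j+y)-b_t-(\omega_j(y)-2\theta)\le2\theta.$$

Moving to the next block changes $\omega_j(x-c_j)$ by at most $\|c_{j+1}-c_j\|\le\theta/4$. Hence $\sup|f_t-f_{t-1}|\le\sigma+3\theta$ for $2\le t\le N$. If $\alpha\le d^{-1/2}$, then $k=d$, and (i) follows.

Since $\omega_j(p_j)\le\theta$, we also have

$$f_t(x^*)=b_t+\langle h_t,p_j\rangle.\tag{12}$$

**The learner does not detect the direction to $x^*$.** Consider an ideal game with the same untruncated Gaussian variables. At $c_j+y$, its oracle returns

$$b_t+\begin{cases}\max\{\|y\|-2\theta,\langle h_t,y\rangle\},&\|y\|\le4\theta,\\ \|y\|-2\theta,&\|y\|>4\theta.\end{cases}\tag{13}$$

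Every offset $y$ played or queried in block $j$ of this game is independent of $x^*-c_{j+1}$. There are at most $3T$ such offsets in all. With high probability, each satisfies

$$\langle y,p_j\rangle\le\Big(\frac\theta4+\frac1{4\sqrt d}\Big)\|y\|\le\theta\|y\|.$$

This implies $\omega_j(y)=\|y\|$. As $\|h_t\|\le1/2$, the true loss then equals (13). By induction over the queries, the two games coincide with high probability. All expectations below refer to the ideal game.

The first query $w_{t-1}$ is independent of $\xi_{t-1}$ and $\xi_t$. Within a block, (13) therefore gives $v_t\le\sigma+2\theta/\sqrt d$ with high probability. This proves (ii).

**Information about one direction.** Fix a block $j$. Condition on the learner's random seed and on all variables of earlier blocks. We bound the trace of the Fisher information about $u_j$.

Enlarge the transcript as follows. In a round with extra queries, apply Gram–Schmidt to the queried offsets in order, obtaining $e_1,\dots,e_m$. Record the first answer and all the numbers $\langle h_t,e_i\rangle$. These determine $b_t$ and every answer in the round.

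In a round without extra queries, the score is that of the first answer. If its offset has norm above $4\theta$, this score is zero. Otherwise, given $\xi_t$, the answer is Gaussian with variance $\sigma_0^2$, and its mean is $4a\theta$-Lipschitz in $u_j$. Averaging over $\xi_t$ cannot increase Fisher information. These rounds therefore contribute at most $16a^2\theta^2/\sigma_0^2$ each in expectation. Restricting to the event that no extra query follows only decreases this contribution.

In a round with extra queries, the density of the record is a product. One factor is the density of $b_t$, evaluated at the value determined by the record, and does not involve $u_j$. The others are the densities of the coordinates $\langle h_t,e_i\rangle$. The score is consequently

$$-\frac a\gamma\sum_{i\le m}\zeta_ie_i,\qquad \zeta_i=\langle\xi_t,e_i\rangle/\gamma.$$

In every round, complete the queried directions to an orthonormal basis by a fixed rule. Given $u_j$, $b_t$ and the past, each direction is determined by the preceding coordinates. Thus each of $\zeta_1,\dots,\zeta_d$ is standard normal. We have

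$$\sum_{i\le m}\zeta_i^2\le\Lambda m+\sum_{i\le d}\zeta_i^2\mathbf 1\{\zeta_i^2>\Lambda\},$$

and the last sum has negligible mean. In a round with extra queries, $m$ is at most twice their number. This bound is pathwise, so it permits the decision to query to depend on the first answer.

The scores of successive rounds are martingale differences. Differentiation under the integrals is justified by Gaussian tails. Let $\mathsf S_j$ be the score of the block, and let $J_j=\mathbb E\|\mathsf S_j\|^2$. Then

$$J:=\sum_jJ_j\le\frac{16Na^2\theta^2}{\sigma_0^2}+\frac{a^2(2\Lambda B+1)}{\gamma^2}.\tag{14}$$

Only the expected number of extra queries enters (14).

Since $1/k\le\max\{1/d,2\alpha^2\}$, the definition of $\alpha$ gives $\alpha^2N/(k\sigma^2)\le2d^2$ and $\alpha^2(B+1)\le d$. Hence

$$\theta^2J\le\frac{\alpha^2}{128^2}\Big(\frac{64N}{k\sigma^2}+32d(B+1)\Big)\le\frac{d^2}{64}.\tag{15}$$

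Let $m_j$ be the posterior mean of $u_j$ at the end of its block. Integration by parts against the Gaussian prior gives $m_j=\gamma^2\mathbb E[\mathsf S_j\mid\text{transcript}]$. Therefore $\mathbb E\|m_j\|\le\gamma^2\sqrt{J_j}$.

**Regret.** Put $y_t=x_t-c_j$ and

$$X_t=\langle h_t,y_t\rangle\mathbf 1\{\|y_t\|\le2\theta\}-\langle h_t,p_j\rangle.$$

On the coupling event, (12) and (13) give $f_t(x_t)-f_t(x^*)\ge X_t$. The complement contributes negligibly, since $|\mathcal R_T|\le2T$ and $\mathbb EX_t^2\le C$.

The vector $y_t$ is independent of $\xi_t$ and is determined by the transcript. Also $\mathbb E\langle h_t,p_j\rangle=-a\theta d\gamma^2$. Thus

$$\mathbb EX_t\ge a\theta d\gamma^2-2a\theta\,\mathbb E\|m_j\|\ge a\theta\gamma^2\big(d-2\sqrt{J_j}\big).$$

By Cauchy–Schwarz and (15), $\sum_jn_j\sqrt{J_j}\le2N\theta\sqrt J\le Nd/4$. Therefore

$$\sum_{t\le N}\mathbb EX_t\ge\frac{a\theta\gamma^2Nd}2=\frac{N\alpha}{4096\Lambda^2}.$$

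Since $N\alpha\ge1/T$, the negligible error can be absorbed. ∎

### B.2 Proof of Theorem 4

**Part (a).** The lower bound is Theorem 3 with $N=T$ and $\sigma=1$, after dividing the losses by 3. The first upper bound is trivial. The next two are the results of [2] and [10] stated in Section 1.1.

For the last, split time into $B$ blocks of length $\lceil T/B\rceil$, padding with zero losses. Keep the decision fixed within each block. Give the method of [5] two values from one uniformly random round of the block. The expected regret is $\lceil T/B\rceil\,O(\sqrt{dB})=O(T\sqrt{d/B})$. This argument does not require bounded losses.

**Part (b).** The second claim of Theorem 1, with the query allowance set to zero, gives $\tilde O(V_{\rm f}d^{3/2}\sqrt T)$. The preceding argument gives $O(T\sqrt{d/B})$. The bound $dV_{\rm f}T/\sqrt B$ is needed only when $B\ge T/d$. In that range it dominates the other terms in Theorem 2, because $T\ge d^7$ and $V_{\rm f}\ge1/d$.

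For the lower bound, observe that the second entry in $\alpha$ is the geometric mean of the third entry and $d^{-1/2}$. Hence

$$\alpha=\min\Big\{\frac{\sigma d^{3/2}}{\sqrt N},\sqrt{\frac d{B+1}}\Big\}\quad\text{whenever this minimum is at most }d^{-1/2}.\tag{16}$$

Take $N=T$ and $\sigma=\max\{V_{\rm f},d^{-1/2}\}\le1$. Then (16) applies, and the uniform variation is at most $4\sigma$. Multiplying the losses by $V_{\rm f}/(4\sigma)=\frac14\min\{1,\sqrt d\,V_{\rm f}\}$ proves the claim. ∎

## C Proofs of the results on irregular variation

### C.1 Proof of Corollary 1

Let $N$ attain the maximum in $\Psi_B(\bar v)$. The assumption $\Psi_B(\bar v)\ge4\sqrt{dT}$ implies $N\ge d$ and $\bar v_N\ge4/d$. Apply Theorem 3 with $\sigma=\bar v_N/2$. Since $B\ge d^2$, (16) gives $N\alpha\ge\Psi_B(\bar v)/2$. By (ii), with high probability $v_t\le\bar v_t$ except in $d-1$ of the first $N$ rounds and in round $N+1$.

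Conversely, on $\mathcal E$ we have $v_{(n)}\le\bar v_{n-d}$ for $n>d$. Treating $n\le2d$ separately gives $\Psi_B(v)\le2\Psi_B(\bar v)+2\sqrt d$. ∎

### C.2 Proof of Corollary 2

For (a), take $B=N^2/T\in[d^2,T]$. Since $v_{(n)}\le1/d$ for $n>N$, we have $\Psi_B(v)\le\sqrt{dT}$. For (b), use Theorem 3 and (16) with $\sigma=1$, and divide the losses by 3.

For (c), put $p=N/T$ and $n=\lfloor N/2\rfloor\ge d$. Mark each round independently with probability $p$. On the first $n$ marked rounds, use the construction of Section B.1 with length $n$, $\sigma=1$ and budget parameter $2pB$, divided by 3. Use zero losses elsewhere. The sequence changes in at most $N$ rounds.

A scheduled learner chooses its number of queries independently of the current mark. In the ideal game, it therefore makes at most $pB$ extra queries on marked rounds in expectation. There are at least $n$ marks with probability at least $1/2$. Hence some fixed placement has at least $n$ marks and conditional expected count at most $2pB$.

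For this placement, (14) holds with $2pB$ in place of $B$. The rest of Section B.1 applies unchanged and proves (c). ∎
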